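# Polynomial-Time Inverse Reinforcement Learning in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inverse reinforcement learning in two-player zero-sum Markov games with known dynamics and an unknown $d$-dimensional linear reward. Two experts play the entropy-regularized equilibrium, and each of $n$ episodes may take place in a new game. With one player the problem is convex. We show that with two players, tractability depends on how the learner may interact with the experts. *Watching* them is statistically sufficient to predict their play, but no polynomial-time learner can do so if one-way functions exist. *Playing against* them, still without seeing rewards, gives a polynomial-time algorithm with squared Hellinger error $\widetilde O(d/n)$. The pattern repeats for the stronger goal of learning an unexploitable policy. Playing is statistically sufficient but computationally insufficient under the learning with errors assumption. A single *seat swap* per episode gives duality gap $\widetilde O(Sd/n)$ in polynomial time for games with $S$ states.

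## 1 Introduction

**Table 1.** Summary of results. Rates hide polynomial factors in the horizon $H$ and the regularization parameter. Each row inherits the guarantees of the rows above it.

| Access | Prediction, unlimited time | Prediction, polynomial time | Duality gap, unlimited time | Duality gap, polynomial time |
|---|---|---|---|---|
| Watch | $\widetilde O(d/n)$ | **hard** | needs $e^{\Omega(H)}$ episodes | impossible |
| Play | $\widetilde O(d/n)$ | $\widetilde O(d/n)$ (Alg. 1) | $\widetilde O(Sd/n)$ | **hard** |
| Swap | $\widetilde O(d/n)$ | $\widetilde O(d/n)$ | $\widetilde O(Sd/n)$ | $\widetilde O(Sd/n)$ (Alg. 2) |

Inverse reinforcement learning (IRL) infers a reward from behavior, so that the behavior can be reproduced in situations that were never demonstrated. For one agent with a linear reward, maximum-entropy IRL does this by convex optimization: it adjusts the reward until the learner's expected features match the expert's (Ziebart et al., 2008, 2010).

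The two-player analogue fits a reward whose regularized equilibrium explains the observed play. Its likelihood is not concave. Existing methods either run gradient descent through an equilibrium solver without a global guarantee (Ling et al., 2018; Chen et al., 2023), or first estimate the experts' policies by other means (Liao et al., 2026). To our knowledge, it has been open whether any polynomial-time method can generalize to unseen sequential games, and what access to the experts such a method needs.

The difficulty is deterrence. An expert may avoid a move because the opponent has a refutation. The refutation then determines the observed play without ever appearing in it.

We answer the question for three nested forms of access. Our contributions are:

1. **Hardness of Learning from Demonstrations.** If one-way functions exist, no polynomial-time learner can predict equilibrium play from demonstrations to constant accuracy, although polynomially many demonstrations determine it.

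2. **Efficient Learning by Playing.** A feature-matching algorithm that plays against the experts recovers a reward with prediction error $\widetilde O(d/n)$. The bound needs no coverage or identifiability condition and does not depend on the numbers of states and actions.

3. **Unexploitable Policies from One Swap.** If the learner keeps one seat for a whole episode, attaining a small duality gap is statistically easy and computationally hard. One exchange of seats gives the rate $\widetilde O(Sd/n)$ in polynomial time. A nearly linear dependence on $S$ is necessary.

## 2 Related Work

**Inverse Game Theory.** Ling et al. (2018) learn contextual zero-sum games from sampled actions by differentiating through the quantal response equilibrium. Liao et al. (2026) study identifiability and estimate rewards from estimated policies. Goktas et al. (2024) give min-max methods that rationalize a given equilibrium using first-order oracles. The closest algorithmic idea is due to Wang and Klabjan (2018), who match each expert against the equilibrium opponent of the current reward estimate. We prove a global finite-sample guarantee for an update of this kind and show that demonstrations cannot replace those matches.

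**Multi-Agent Imitation Learning.** Tang et al. (2024) and Freihaut et al. (2025a,b) show that demonstrations can be statistically insufficient for learning an equilibrium, and they use expert queries to overcome this. Viano et al. (2026) extend that theory to function approximation. Our two main lower bounds are computational, and they hold where the data are statistically sufficient. Our exploration follows reward-free RL (Jin et al., 2020), which Freihaut et al. (2025b) also apply against an expert.

**Regularized Games and Proof Tools.** Zhang et al. (2026) and Chen et al. (2026) show that KL-regularized equilibria are stable under payoff errors and use this to bound the duality gap quadratically. Chen et al. also bound a change in stage value between two cross-play expectations. Lemma 6.3 is an exact trajectory-level form of that bound. Following a monotone field in place of the likelihood gradient is the principle of GLM-tron (Kakade et al., 2011), and our step is the online Newton step (Hazan et al., 2007). The hardness proofs use pseudorandom functions (Goldreich et al., 1986) and the representation of lattice decryption by quadratic thresholds (Klivans and Sherstov, 2009).

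## 3 Preliminaries

### 3.1 Contextual Zero-Sum Markov Games

A *context* is an explicit description of a game. It lists a set $\mathcal S$ of at most $S$ states divided into $H$ layers, an initial state, finite action sets at each state, transition probabilities, and features $\phi(s,a,b)\in\mathbb R^d$ with $\|\phi\|_2\le1$. Contexts are drawn i.i.d. from an unknown distribution. Player 1 maximizes and Player 2 minimizes the reward $\langle\theta^*,\phi\rangle$.

The unknown $\theta^*$ lies in a known compact convex set $\Theta$ over which convex quadratics can be minimized efficiently, such as a box or a ball. We assume $\|\theta\|_2\le R$ and $|\langle\theta,\phi\rangle|\le1$ for all $\theta\in\Theta$, where $R\ge1$. A function of an action is extended linearly to vectors of action weights.

### 3.2 Regularized Equilibrium

Fix a known $\eta>0$. For a pair of Markov policies $\pi=(\pi_1,\pi_2)$, let $V_\theta^\pi(s)$ be the expected sum, from $s$ onward, of

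$$\langle\theta,\phi\rangle-\eta^{-1}\mathrm{KL}(\pi_1\|\mathrm{unif})+\eta^{-1}\mathrm{KL}(\pi_2\|\mathrm{unif}).$$

Backward induction defines the equilibrium $\pi^\theta$, its value $V_\theta$, and $Q_\theta(s,a,b)=\langle\theta,\phi(s,a,b)\rangle+\mathbb E[V_\theta(s')]$. At each state, $\pi^\theta$ is the unique solution of

$$\pi_1^\theta(a|s)\propto e^{\eta Q_\theta(s,a,\pi_2^\theta)},\qquad \pi_2^\theta(b|s)\propto e^{-\eta Q_\theta(s,\pi_1^\theta,b)}.\tag{1}$$

The experts play $\pi^*=\pi^{\theta^*}$, and we write $V^*,Q^*$ for their values.

### 3.3 Access to the Experts

In each of $n$ episodes the learner sees a fresh context and then the states and actions of one trajectory. It never sees rewards.

- **Watch.** The experts occupy both seats.
- **Play.** The learner may instead occupy one seat of its choice for the whole episode.
- **Swap.** The learner may also change seats once during the episode. The seat it leaves returns to that seat's expert.

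### 3.4 Learning Goals

Given a fresh test context, the learner outputs a Markov policy pair $\pi$. Let $P^\pi$ be its trajectory law, let $\mathrm{Hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, and let $J(\pi)$ be $V^\pi_{\theta^*}$ at the initial state. The two criteria are

$$\mathrm{Err}(\pi)=\mathrm{Hel}^2(P^\pi,P^{\pi^*}),\qquad \mathrm{Gap}(\pi)=\max_\mu J(\mu,\pi_2)-\min_\nu J(\pi_1,\nu).$$

Expectations cover the data, the learner's randomness and the test context. Throughout,

$$B=1+\eta H,\qquad \kappa=248B^2H^2,\qquad \Lambda=4+d\log(1+8R^2B^2n).$$

## 4 Method: Feature Matching via Cross-Play

### 4.1 Algorithm Description

Fix an estimate $\theta$ and write $\hat\pi=\pi^\theta$. Let $\hat P_s$ be the law of its trajectory from $s$, and let $F(P)$ denote the expected sum of features under a trajectory law $P$. With $\psi(s,a,b)=\phi(s,a,b)+\mathbb E[F(\hat P_{s'})]$, define the *advantage features*

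$$\xi_1(s,a)=\psi(s,a,\hat\pi_2)-F(\hat P_s),\qquad \xi_2(s,b)=F(\hat P_s)-\psi(s,\hat\pi_1,b).$$

They are computed by dynamic programming from $\theta$ and the context.

> **Algorithm 1: Cross-Play Feature Matching**
>
> **Initialization:** Choose $\theta_1\in\Theta$ and set $\Sigma_0=(\kappa/R)^2I$.
>
> For $t=1,\dots,n$:
> 1. **Equilibrium:** Compute $\hat\pi=\pi^{\theta_t}$ and $\xi_1,\xi_2$ in the current context.
> 2. **Starting point:** Let $s_t$ be the initial state.
> 3. **Cross-play:** Draw $i\in\{1,2\}$ uniformly. From $s_t$ onward, leave seat $i$ to the expert and play $\hat\pi$ in the other seat.
> 4. **Direction:** Let $g_t$ be $\eta$ times the sum of $\xi_i(\text{state},\text{expert's action})$ over these steps.
> 5. **Update:** Set $\Sigma_t=\Sigma_{t-1}+g_tg_t^\top$. Let $\theta_{t+1}$ be the projection of $\theta_t+\kappa\Sigma_t^{-1}g_t$ onto $\Theta$ in the $\Sigma_t$-norm.
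>
> **Output:** $\hat\theta$ drawn uniformly from $\theta_1,\dots,\theta_n$, and its equilibrium $\pi^{\hat\theta}$.

### 4.2 Progress without Convexity

If the learner overlooks a refutation, it makes the refuted move and the expert demonstrates the reply. Lemma 6.3 turns this into an identity: the inner product of $\mathbb E[g_t]$ with $\theta^*-\theta_t$ is half a sum of KL divergences. The direction therefore points toward the true reward from every $\theta_t$, whatever the shape of the likelihood. When Player 2 has only one action, the method is ordinary maximum-entropy feature matching.

## 5 Probe and Swap

An unexploitable policy must also answer moves that neither the expert nor the learner's equilibrium would make. The learner therefore has to visit the resulting states deliberately.

### 5.1 Algorithm Details

**Probing.** Given a policy pair $\pi$, a seat $j$ and a state $z$, let $\mu^{j,z}$ be a policy for the other seat that maximizes the probability of visiting $z$ against $\pi_j$. Dynamic programming finds it. A *probe of $\pi$* draws $(j,z,h)$ uniformly from $\{1,2\}\times\mathcal S\times[H]$, plays $\mu^{j,z}$ against the expert in seat $j$, and stops on arrival in layer $h$.

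> **Algorithm 2: Probe and Swap**
>
> Run Algorithm 1 with Step 2 replaced by: perform a probe of $\hat\pi$ and let $s_t$ be the state where it stops.

**Swapping.** The learner changes seats at most once, namely when $i\ne j$.

## 6 Theoretical Analysis

### 6.1 Statistical Baseline

We first record what is possible with unlimited computation.

**Theorem 6.1.** *There is a Watch learner with $\mathbb E[\mathrm{Err}]\le 2H\Lambda/n$, and a Play learner with $\mathbb E[\mathrm{Gap}]\le 32B^3HS\Lambda/(\eta n)$.*

The proof, in Appendix B.5, uses a Bayes mixture over an exponentially large net.

### 6.2 Computational Efficiency

**Theorem 6.2.** *Algorithm 1, which uses Play access, satisfies*

$$\mathbb E[\mathrm{Err}(\pi^{\hat\theta})]\le \frac{500\,B^2H^2\Lambda}{n}.$$

*Algorithm 2, which uses Swap access, satisfies*

$$\mathbb E[\mathrm{Gap}(\pi^{\hat\theta})]\le \frac{16000\,B^5H^3S\Lambda}{\eta n}.$$

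*Up to a change of constants, both bounds are attained in time polynomial in $n$, $B$, $R$ and the size of a context.*

*Proof Sketch.* Fix $\theta\in\Theta$ and put $u=\theta^*-\theta$. From a state $s$, let $P^*_s$, $P^1_s$ and $P^2_s$ be the trajectory laws of $\pi^*$, $(\pi_1^*,\hat\pi_2)$ and $(\hat\pi_1,\pi_2^*)$. Define

$$D^i(s)=\mathrm{KL}(P^i_s\|\hat P_s)+\mathrm{KL}(P^i_s\|P^*_s),\qquad D=D^1+D^2.$$

The first lemma expresses these divergences through inner products with $u$.

**Lemma 6.3 (Cross-Play Identity).** *For every state $s$,*

$$\eta\langle u,F(P^1_s)\rangle-D^1(s)=\eta\big(V^*(s)-V_\theta(s)\big)=\eta\langle u,F(P^2_s)\rangle+D^2(s).$$

The second shows that the noise in the update vanishes together with its signal, which gives the $1/n$ rate.

**Lemma 6.4 (Mean and Second Moment).** *Let $g$ be produced by Steps 3 and 4 from state $s$, and let $X=\langle u,g\rangle$. Then $\mathbb E[X]=D(s)/2$ and $\mathbb E[X^2]\le\kappa\,\mathbb E[X]$.*

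The third converts accuracy on probes into unexploitability. Call a policy *admissible* if each action probability is within a factor $e^{2\eta H}$ of uniform.

**Lemma 6.5 (Probes Control the Gap).** *Let $\pi$ be admissible, and let $(j,s)$ be the seat and final state of a probe of $\pi$. Then*

$$\mathrm{Gap}(\pi)\le\frac{32B^3HS}{\eta}\,\mathbb E\big[\mathrm{KL}(\pi^*_j(s)\|\pi_j(s))\big].$$

Lemma 6.4 and the Newton potential bound the sum of $\mathbb E[D(s_t)]$ over episodes by $2\kappa\Lambda$. This sum controls both criteria. Appendix B gives the full proofs.

### 6.3 Lower Bounds

All three lower bounds use $\eta=1$ and deterministic turn-based games. They allow the learner to output any Markov policy pair, whether or not it is the equilibrium of a reward.

**Theorem 6.6 (Watching Is Hard).** *Suppose one-way functions exist. There is a family of instances of size $\mathrm{poly}(k)$ on which no $\mathrm{poly}(k)$-time Watch learner guarantees $\mathbb E[\mathrm{Err}]\le1/16$ for all large $k$.*

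**Assumption 6.7 (Learning with Errors; Regev, 2009).** There are a modulus $20\le q\le\mathrm{poly}(k)$ and an efficiently samplable integer noise $e$ with $|e|\le q/10$ such that the following holds. For a uniform secret $\sigma\in\mathbb Z_q^k$, polynomially many independent pairs $(c,\langle c,\sigma\rangle+e\bmod q)$, with $c$ uniform, are computationally indistinguishable from uniform pairs.

**Theorem 6.8 (A Fixed Seat Is Hard).** *Under Assumption 6.7, there is a family of instances of size $\mathrm{poly}(k)$ on which no $\mathrm{poly}(k)$-time Play learner guarantees $\mathbb E[\mathrm{Gap}]\le1$ for all large $k$.*

The last bound is unconditional. Its Watch part is the familiar coverage obstruction (cf. Freihaut et al., 2025a).

**Proposition 6.9.** *There are instances with $d,H=O(\log S)$ on which guaranteeing $\mathbb E[\mathrm{Gap}]<1$ requires $\Omega(S/\log S)$ Swap episodes. There are instances with $d=O(1)$ and $S=O(H)$ on which it requires $e^{\Omega(H)}$ Watch episodes.*

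The proofs are in Appendix C.

## 7 Discussion

**The Role of Sequential Play.** When $H=1$, the expert's action does not depend on the learner's, so demonstrations can simulate Step 3. In sequential games the learner's moves decide which expert behavior becomes visible. Theorems 6.1 and 6.6 show that this behavior can be statistically redundant and still computationally necessary.

**Limitations.** The upper bounds assume known dynamics and experts who play the equilibrium of a linear reward. We do not claim that the powers of $B$ and $H$ are optimal. The hard instances have large $\eta H$, and they do not rule out learning from demonstrations under additional coverage assumptions.

## 8 Conclusion

Among Watch, Play and Swap, polynomial-time IRL in zero-sum Markov games needs exactly one more level of access than statistics requires, under standard cryptographic assumptions. Prediction needs Play, and unexploitability needs Swap. One feature-matching update attains a $1/n$ rate for both. Unknown dynamics and misspecified experts remain open.

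## A Notation and Basic Facts

We omit the state argument when it is clear. We use the standard inequalities $\frac12\|p-q\|_1\le\mathrm{Hel}(p,q)$, $\mathrm{Hel}^2\le\mathrm{KL}$ and $\|p-q\|_1^2\le2\,\mathrm{KL}(p\|q)$.

Either player can avoid the penalty by playing uniformly, so $|V_\theta(s)|\le\|Q_\theta(s,\cdot,\cdot)\|_\infty$. By induction, $|V_\theta|,|Q_\theta|\le H$. Hence, by (1), every $\pi^\theta$ is admissible, and so is every statewise mixture of such policies.

Let $p,q$ be admissible action distributions and $\ell=\log(p/q)$, so that $|\ell|\le4\eta H$. Since $x\coth x\le1+x$,

$$(\sqrt p+\sqrt q)\,|\ell|=|\ell|\coth(|\ell|/4)\,|\sqrt p-\sqrt q|\le4B\,|\sqrt p-\sqrt q|.$$

Consequently,

$$\mathrm{KL}(p\|q)\le\textstyle\sum(p-q)\ell\le4B\,\mathrm{Hel}^2(p,q),\qquad \mathbb E_p[\ell^2]\le16B^2\,\mathrm{Hel}^2(p,q).\tag{2}$$

**Lemma A.1 (Expansion around an Equilibrium).** *For every $\theta$ and $\pi$, with the sum taken along a trajectory of $\pi$ from $s$,*

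$$\eta\big(V_\theta^\pi-V_\theta\big)(s)=\mathbb E_\pi\sum\Big[\eta(\pi_1-\pi_1^\theta)^\top Q_\theta(\pi_2-\pi_2^\theta)-\mathrm{KL}(\pi_1\|\pi_1^\theta)+\mathrm{KL}(\pi_2\|\pi_2^\theta)\Big].$$

*Proof.* Fix a state. By (1), up to constants that do not depend on $\pi$,

$$\mathrm{KL}(\pi_1\|\mathrm{unif})=\mathrm{KL}(\pi_1\|\pi_1^\theta)+\eta\,\pi_1^\top Q_\theta\pi_2^\theta,\qquad \mathrm{KL}(\pi_2\|\mathrm{unif})=\mathrm{KL}(\pi_2\|\pi_2^\theta)-\eta\,(\pi_1^\theta)^\top Q_\theta\pi_2.$$

Thus $\eta\pi_1^\top Q_\theta\pi_2-\mathrm{KL}(\pi_1\|\mathrm{unif})+\mathrm{KL}(\pi_2\|\mathrm{unif})$ equals the bracket plus a constant. Setting $\pi=\pi^\theta$ shows that the constant is $\eta V_\theta(s)$. Therefore $\eta(V_\theta^\pi-V_\theta)(s)$ equals the bracket plus $\mathbb E_\pi[\eta(V_\theta^\pi-V_\theta)(s')]$. Unrolling proves the claim. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 6.3

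Let $\pi=(\pi_1^*,\hat\pi_2)$. Apply Lemma A.1 at $\theta^*$ and at $\theta$. In each case one player is at equilibrium, so the bilinear term vanishes. The chain rule for KL divergence gives

$$\eta V^\pi_{\theta^*}(s)=\eta V^*(s)+\mathrm{KL}(P^1_s\|P^*_s),\qquad \eta V^\pi_\theta(s)=\eta V_\theta(s)-\mathrm{KL}(P^1_s\|\hat P_s).$$

The penalties do not depend on the reward, so $V^\pi_{\theta^*}(s)-V^\pi_\theta(s)=\langle u,F(P^1_s)\rangle$. Subtracting gives the first equality. For $\pi=(\hat\pi_1,\pi_2^*)$ both KL terms change sign, which gives the second. ∎

### B.2 Proof of Lemma 6.4

**Step 1: The mean.** Under $P^1$, the conditional mean of $\xi_1$ at a state $z$ is $\mathbb E[\phi+F(\hat P_{z'})]-F(\hat P_z)$, where $z'$ is the next state. The sum telescopes, so

$$\mathbb E[g\mid i=1]=\eta\big(F(P^1_s)-F(\hat P_s)\big).$$

Likewise $\mathbb E[g\mid i=2]=\eta(F(\hat P_s)-F(P^2_s))$. Lemma 6.3 now gives $\mathbb E[X]=D(s)/2$.

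**Step 2: The continuation error.** Define

$$w(z)=\eta\langle u,F(\hat P_z)\rangle-\eta\big(V^*(z)-V_\theta(z)\big).$$

Since $|\langle u,\phi\rangle|\le2$, we have $|w|\le4\eta H$. For either $i$, Lemma 6.3 and Pinsker's inequality also give

$$|w(z)|\le2\eta H\|\hat P_z-P^i_z\|_1+D^i(z)\le2\eta H\sqrt{2D^i(z)}+D^i(z).$$

Use this bound when $D^i(z)\le1$ and the uniform bound otherwise. In both cases,

$$w(z)^2\le16B^2D^i(z).\tag{3}$$

**Step 3: One summand.** Take $i=1$ and fix a state $z$. Put $k_1=\mathrm{KL}(\pi_1^*\|\hat\pi_1)$ and $k_2=\mathrm{KL}(\hat\pi_2\|\pi_2^*)$. The chain rule gives

$$D^1(z)=k_1+k_2+\mathbb E_{P^1}[D^1(z')].\tag{4}$$

By the definitions of $\psi$ and $w$,

$$\eta\langle u,\psi(z,a,b)\rangle=\eta(Q^*-Q_\theta)(z,a,b)+\mathbb E[w(z')\mid z,a,b].$$

Average over $b\sim\hat\pi_2$ and apply (1). This gives $\eta\langle u,\xi_1(z,a)\rangle=f(a)-\mathbb E_{\hat\pi_1}[f]$, where

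$$f(a)=\log\frac{\pi_1^*(a)}{\hat\pi_1(a)}+\eta Q^*(z,a,\hat\pi_2-\pi_2^*)+\mathbb E_{b\sim\hat\pi_2}\mathbb E[w(z')\mid z,a,b].$$

The three terms are bounded in absolute value by $4\eta H$, $2\eta H$ and $4\eta H$, so $|f|\le10B$. Using (2), Pinsker's inequality, and (3) with Jensen's inequality,

$$\begin{aligned}\mathbb E_{\pi_1^*}\big[(f-\mathbb E_{\hat\pi_1}f)^2\big]&\le\mathbb E_{\pi_1^*}[f^2]+100B^2\|\pi_1^*-\hat\pi_1\|_1^2\\&\le3B^2\big(16k_1+2k_2+16\,\mathbb E_{P^1}[D^1(z')]\big)+200B^2k_1\\&\le248B^2D^1(z).\end{aligned}$$

**Step 4: Summation.** By (4), the expectation of $D^1$ at any later step under $P^1_s$ is at most $D^1(s)$. Cauchy–Schwarz over at most $H$ summands gives $\mathbb E[X^2\mid i=1]\le\kappa D^1(s)$. Exchanging the players and negating the features gives $\mathbb E[X^2\mid i=2]\le\kappa D^2(s)$. Averaging over $i$ completes the proof. ∎

### B.3 Proof of Lemma 6.5

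**Step 1: A quadratic bound on the gap.** Apply Lemma A.1 at $\theta^*$ to $(\mu,\pi_2)$. Write $\alpha=\|\mu-\pi_1^*\|_1$ and $\beta=\|\pi_2-\pi_2^*\|_1$. By Pinsker's inequality, each bracket is at most

$$\eta H\alpha\beta-\tfrac12\alpha^2+\mathrm{KL}(\pi_2\|\pi_2^*)\le\tfrac12\eta^2H^2\beta^2+\mathrm{KL}(\pi_2\|\pi_2^*)\le B^2\,\mathrm{KL}(\pi_2\|\pi_2^*).$$

The other player is symmetric. Let $\rho_j(z)$ be the probability that $\mu^{j,z}$ visits $z$ against $\pi_j$. No deviation visits $z$ more often, so (2) gives

$$\mathrm{Gap}(\pi)\le\frac{4B^3}{\eta}\sum_{j,z}\rho_j(z)\,\mathrm{Hel}^2\big(\pi_j(z),\pi_j^*(z)\big).\tag{5}$$

**Step 2: Changing the opponent.** Fix $(j,z)$. Let $P$ and $P'$ be the trajectory laws of $\mu^{j,z}$ against $\pi_j$ and against $\pi_j^*$. Let $\rho=\rho_j(z)$ and $\rho'$ be their probabilities of visiting $z$. By data processing, both $|\sqrt\rho-\sqrt{\rho'}|$ and $\|\sqrt{\rho\,\pi_j(z)}-\sqrt{\rho'\pi_j^*(z)}\|_2$ are at most $\mathrm{Hel}(P,P')$. The triangle inequality then gives

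$$\rho\,\mathrm{Hel}^2\big(\pi_j(z),\pi_j^*(z)\big)\le4\,\mathrm{KL}(P'\|P)=4\,\mathbb E_{P'}\sum_{h=1}^H\mathrm{KL}\big(\pi_j^*(z_h)\|\pi_j(z_h)\big),$$

where $z_h$ is the state in layer $h$. Substitute this into (5). The sum over $(j,z,h)$ is $2|\mathcal S|H$ times the expectation over a probe. ∎

### B.4 Proof of Theorem 6.2

**Step 1: The Newton potential.** Let $u_t=\theta^*-\theta_t$ and $X_t=\langle u_t,g_t\rangle$. Projection does not increase the distance to $\theta^*$, so

$$\|u_{t+1}\|^2_{\Sigma_t}\le\|u_t\|^2_{\Sigma_{t-1}}+X_t^2-2\kappa X_t+\kappa^2\|g_t\|^2_{\Sigma_t^{-1}}.\tag{6}$$

We have $\|u_1\|^2_{\Sigma_0}\le4\kappa^2$ and $\|g_t\|_2\le2\eta H^2\le\kappa$. Also $\|g_t\|^2_{\Sigma_t^{-1}}=1-\det\Sigma_{t-1}/\det\Sigma_t$, so

$$\sum_t\|g_t\|^2_{\Sigma_t^{-1}}\le\log\frac{\det\Sigma_n}{\det\Sigma_0}\le d\log(1+nR^2).$$

Let $D_t$ be $D(s_t)$ for the estimate $\theta_t$ in context $t$. Conditionally on everything before Step 3, Lemma 6.4 gives $\mathbb E[2\kappa X_t-X_t^2]\ge\kappa D_t/2$. Summing (6) yields, for both algorithms,

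$$\sum_{t=1}^n\mathbb E[D_t]\le2\kappa\Lambda=496B^2H^2\Lambda.\tag{7}$$

**Step 2: The two criteria.** For each $i$, the triangle inequality through $P^i_s$ gives $\mathrm{Hel}^2(\hat P_s,P^*_s)\le2D^i(s)$. Averaging over $i$ shows that $\mathrm{Err}(\pi^{\theta_t})\le D_t$ in Algorithm 1.

By (4) and its counterpart for $i=2$, we have $D(s)\ge\mathrm{KL}(\pi_j^*(s)\|\hat\pi_j(s))$ for both $j$. Hence Lemma 6.5 gives $\mathbb E[\mathrm{Gap}(\pi^{\theta_t})]\le32B^3HS\,\mathbb E[D_t]/\eta$ in Algorithm 2.

Context $t$ is independent of $\theta_t$ and has the law of the test context. Averaging over $t$ and using (7) proves both bounds.

**Step 3: Running time.** We need two facts about a regularized matrix game. Its value is $1$-Lipschitz in the payoff matrix for the entrywise maximum norm. Its equilibrium satisfies

$$\|\pi_1-\pi_1'\|_1+\|\pi_2-\pi_2'\|_1\le2\eta\|Q-Q'\|_\infty\tag{8}$$

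(Zhang et al., 2026; Chen et al., 2026). To verify (8), put $\delta_j=\pi_j-\pi_j'$. By (1), the symmetrized KL divergences of the two players sum to $\eta[\delta_1^\top(Q-Q')\pi_2-\pi_1^\top(Q-Q')\delta_2]$. Pinsker's inequality bounds this sum below by $\frac12(\|\delta_1\|_1+\|\delta_2\|_1)^2$.

Each stage equilibrium can be computed to accuracy $\zeta$ in time polynomial in the matrix size, $B$ and $\log(1/\zeta)$ (Cen et al., 2021). Value errors add over the $H$ layers, and (8) converts them into policy errors. If policies and projections are accurate to $\zeta$, then the episode law, $g_t$, the visiting probabilities and each side of (6) change by at most $\zeta\cdot\mathrm{poly}(n,d,S,H,B,R)$. An inverse-polynomial $\zeta$ therefore changes only the constants. ∎

### B.5 Proof of Theorem 6.1

If $\|\theta-\theta'\|_2\le\delta$, then $\|Q_\theta-Q_{\theta'}\|_\infty\le H\delta$. By (8), the exponents in (1) differ by at most $\eta H\delta+2\eta^2H^2\delta\le2B^2\delta$. The log-probabilities thus differ by at most $4B^2\delta$. Take a $\delta$-net of $\Theta$ with $\delta=1/(4B^2n)$ and at most $(1+8RB^2n)^d$ points.

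Start from the uniform prior on the net. In episode $t$, let $\bar\pi_t$ be the statewise posterior mean of $\pi^\theta$. Select a seat $j_t$ and a state $s_t$ as described below, and update the posterior using only that expert's action at $s_t$. The cumulative log loss of a Bayes mixture exceeds that of any net point by at most the logarithm of the net size. Comparing with the point nearest $\theta^*$ gives

$$\sum_t\mathbb E\big[\mathrm{KL}\big(\pi^*_{j_t}(s_t)\,\|\,\bar\pi_{t,j_t}(s_t)\big)\big]\le\Lambda.$$

The learner outputs $\bar\pi_t$ for a uniform $t$.

With Watch access, choose the seat and the layer uniformly. By the chain rule, $\mathbb E[\mathrm{KL}(P^{\pi^*}\|P^{\bar\pi_t})]$ is $2H$ times the $t$-th summand, which gives the first bound. With Play access, obtain $(j_t,s_t)$ from a probe of $\bar\pi_t$ and keep the same seat to the end. Lemma 6.5 gives the second bound. ∎

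## C Proofs of the Lower Bounds

Throughout, $\eta=1$, $\Theta=[-1,1]^d$ and $\|\phi\|_1\le1$. One coordinate of $\theta^*$ equals $1$, so constant rewards are available. A *sink* with feature $\phi$ is a chain of $L$ states without choices that pays $L\langle\theta^*,\phi\rangle$ in total. All other rewards are zero, and paths are padded to a common length.

Call the players Max and Min. If only one of them has a choice at a state, among $A$ actions, then (1) gives two facts.

- The value lies in $[\max Q-\log A,\ \max Q]$ at a Max state, and in $[\min Q,\ \min Q+\log A]$ at a Min state.
- An action that is worse than another by $\Delta$ has probability at most $e^{-\Delta}$.

### C.1 Proof of Theorem 6.6

**Construction.** One-way functions yield a pseudorandom family $f_K:\{0,1\}^k\to\{0,1\}$ with keys $K\in\{\pm1\}^k$ (Håstad et al., 1999; Goldreich et al., 1986). Set $\theta^*=(K,1)$ and draw $x$ uniformly.

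Take a layered circuit of size and depth at most $\Gamma=\mathrm{poly}(k)$ that computes $K\mapsto f_K(x)$. We may assume that it has AND and OR gates of fan-in at most two and negations only at its inputs. Turn OR gates into Max states and AND gates into Min states, where an action selects an input wire. Turn each input literal or constant into a sink paying $L$ if it is true and $-L$ otherwise. Its feature is a signed coordinate vector, so the game can be built from $x$ without knowing $K$. By induction, the output gate has value within $\Gamma$ of $(2f_K(x)-1)L$.

Place two states before the circuit. First, Max either stops and receives $-L/2$ or continues. Then Min either stops and pays $L/2$ or enters the circuit. Set $L=2(k+\Gamma+1)$.

**Expert play.** If $f_K(x)=1$, Min prefers stopping by at least $k$, and Max prefers continuing by at least $L$. If $f_K(x)=0$, Min's state has value at most $-L+\Gamma+1$, so Max prefers stopping by at least $k$. Except with probability $2e^{-k}$, the trajectory is therefore "continue, stop" when $f_K(x)=1$ and "stop" when $f_K(x)=0$. Neither trajectory enters the circuit.

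**Reduction.** Given a function oracle, draw $n$ inputs, query their labels, and give the learner the corresponding games and these two trajectories. For the oracle $f_K$, the data are within total variation $2ne^{-k}$ of real demonstrations. On a fresh input, sample Max's first action from the learner's policy, and predict the label $1$ if it continues.

If $\mathbb E[\mathrm{Err}]\le1/16$, the expected total variation error is at most $1/4$. The prediction is then correct with probability at least $3/4-o(1)$. For a truly random oracle, it is correct with probability at most $1/2+n2^{-k}$. This contradicts pseudorandomness. ∎

### C.2 Proof of Theorem 6.8

**Construction.** A context is generated from a uniform hidden bit $y$ and the pair $(c,v)$, where

$$v=\langle c,\sigma\rangle+e+y\lfloor q/2\rfloor\bmod q.$$

Represent residues in $\{0,\dots,q-1\}$ and let $\omega=v-\langle c,\sigma\rangle$ over the integers. Then $\omega$ is within $q/8$ of $mq+yq/2$ for some integer $m$ with $|m|\le2kq$. For $b\in\{0,1\}$ and $|m|\le2kq$, put

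$$G_{b,m}=q^2/16-(\omega-mq-bq/2)^2.$$

If $b=y$, some $G_{b,m}$ is at least $3q^2/64\ge4$. If $b\ne y$, every $G_{b,m}$ is at most $-5q^2/64\le-4$.

Let $\theta^*$ list the monomials of degree at most two in $\sigma/q$. Each $G_{b,m}$ is linear in $\theta^*$. Its coefficient vector is computable from $(c,v)$ and has $\ell_1$-norm at most $M=17k^2q^4$. With $L=kM$, we can therefore build sinks paying $kG_{b,m}$, $-k$ and $0$ without knowing $\sigma$ or $y$.

The game has three decisions:

1. Max stops and receives $0$, or continues.
2. Min chooses $b\in\{0,1\}$.
3. Max chooses a default sink paying $-k$, or an index $m$ paying $kG_{b,m}$. There are $A=4kq+2$ actions.

**Expert play.** The third state has value at least $4k-\log A$ if $b=y$, and at most $-k$ otherwise. So Min chooses $1-y$ except with probability $Ae^{-5k}$. Its state has value at most $-k+\log2$, so Max stops except with probability $2e^{-k}$. The value of the game is at most $0$.

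**Simulation.** If the expert occupies Max's seat, it stops. If the learner occupies that seat, the only expert decision is $b=1-y$. Thus anyone who knows $y$ can simulate a Play episode up to negligible error.

**Reduction.** Let $p$ be the probability that the output policy chooses $b=y$ in the test context. Max can continue and then take the best sink. Its own penalty is at most $\log(2A)$, and Min's penalty only raises $J$. Hence

$$\mathrm{Gap}\ge4kp-k(1-p)-\log(2A).$$

If $\mathbb E[\mathrm{Gap}]\le1$, then $\mathbb E[p]\le1/5+o(1)$.

Given $n+1$ challenge pairs, draw independent bits $y$ and add $y\lfloor q/2\rfloor$ to the second coordinates. Simulate $n$ episodes. On the last context, sample $b$ from the learner's policy and guess $y=1-b$. For noisy inner products, the guess is correct with probability at least $4/5-o(1)$. For uniform pairs, the learner's view is independent of the last bit, so the probability is $1/2$. This contradicts Assumption 6.7. ∎

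### C.3 Proof of Proposition 6.9

**Construction.** Let $N\ge16$ and $L\ge64\log(2N)$. By Hoeffding's inequality and a union bound, there are $c_1,\dots,c_N\in\{\pm1\}^m$ with $m=O(\log N)$ and pairwise inner products at most $m/4$. Draw $z^*$ uniformly from $[N]$, and set

$$\theta^*=(c_{z^*},1),\qquad \phi_z=\big(c_z/(2m),\,-1/4\big).$$

Then $\langle\theta^*,\phi_z\rangle$ equals $1/4$ at $z^*$ and is at most $-1/8$ elsewhere.

There is one context. Max either stops and receives $-L/16$ or selects $z\in[N]$. At $z$, Min chooses between sinks with features $\phi_z$ and $-\phi_z$. Call the choice with negative reward *correct*. The expert Min errs with probability at most $e^{-L/4}$, and each $z$ has value at most $-L/8+\log2$. So the expert Max stops except with probability $2Ne^{-L/16}$, and the game has value at most $-L/16$.

**A small gap identifies $z^*$.** Suppose the output chooses incorrectly with probability at least $1/2$ at some $z$. Selecting that $z$ earns Max at least $-\log(N+1)$, so

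$$\mathrm{Gap}\ge L/16-\log(N+1)\ge2.$$

Otherwise, the output determines $z^*$. Since the gap is nonnegative, $\mathbb E[\mathrm{Gap}]<1$ requires identifying $z^*$ with probability above $1/2$.

**Counting episodes.** Replace the experts by ideal ones that always stop and always choose correctly. This changes the law of $n$ episodes by at most $3nNe^{-L/16}$ in total variation.

An ideal Swap episode tests at most one candidate for $z^*$, so the success probability is at most $(n+1)/N$. With $L=\lceil64\log(2N)\rceil$, this forces $n>N/4$, while $S=O(N\log N)$ and $d,H=O(\log N)$.

An ideal Watch episode reveals nothing. With $N=16$ and $H=L+2$, this forces $n=e^{\Omega(H)}$. ∎
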